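# Three Known Records: An Optimal Attack on Distance Preserving Maps When the Data Distribution Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a secret rotation hides from an attacker who knows the data distribution and $k\ge3$ of the records. The records are independent, with an arbitrary density on $\mathbb R^n$. Given exact access to the original and rotated distributions, at most $n$ mean shift steps on each recover a projection of every record. Under a uniformly random key, no attack does better. What stays hidden is confined to spherically symmetric blocks of the distribution. In particular, if the distribution has finitely many symmetries, three known records reveal the whole key in every dimension. This description fails for two records. With samples in place of exact access, the attack converges at the parametric rate, with a constant that may be exponential in $n$. The underlying theorem holds for every real analytic function: the smallest gradient-invariant subspace through three generic vectors is the mirror of a reflection symmetry. It also shows that three generic input-output pairs make orthogonal equivalence of polynomials, which is otherwise as hard as graph isomorphism, solvable with polynomially many real operations.

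## 1 Introduction

A data owner who multiplies every record by a secret orthogonal matrix loses nothing for clustering or nearest neighbor classification. Liu, Giannella and Kargupta [1] asked how much privacy she gains, and studied two attackers. The first knows $k$ records together with their images. He learns the key on a $k$-dimensional subspace, so he needs $n$ records to learn all of it. The second has an independent sample of the data. He aligns principal components, which requires distinct eigenvalues, and then searches through $2^n$ sign patterns.

These attacks show that particular datasets are unsafe. They do not say which datasets are safe, or what the best attack recovers. We answer both questions for an attacker who has both kinds of knowledge.

The attack is short. If the key is known at a point, then a mean shift step from that point in the original data corresponds to a mean shift step from its image in the released data. This gives a new input-output pair. The attacker repeats the step until the span of the known inputs stops growing.

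Such a procedure could get stuck long before it has found all that the data determine. Our main result is that, started from three generic records, it never does. **When it stops, the reflection through the recovered subspace is a symmetry of the data distribution.** No attacker can then tell the true records from their reflections. We need no assumption on eigenvalues, moments or independence of attributes. The number three cannot be lowered in this statement, and the obstruction comes from the octonions.

Optimality is proved under exact access to the two distributions. For finite samples we prove an explicit convergence bound. We do not prove a polynomial sample bound for general densities.

Section 2 describes the attacker's knowledge and states the structure theorem. Section 3 presents the attack and its consequences. Section 4 proves the structure theorem, and Section 5 reviews related work. Section 6 applies the result to the remedy proposed in [1].

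## 2 Distance Preserving Transformations

We write $A'$ for the transpose of a real matrix and $Z^*$ for the conjugate transpose over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$. A *symmetry* of a function or distribution is an orthogonal map that preserves it.

### 2.1 Prior Knowledge

The records $x_1,\dots,x_m\in\mathbb R^n$ are independent with distribution $\mu$. The owner releases $y_i=Mx_i$, where the key $M$ is orthogonal. The attacker has two kinds of prior knowledge.

**Known input-output:** He knows the pairs $(x_i,y_i)$ for $i\le k$. We assume $k<n$, since otherwise linear algebra suffices.

**Known distribution:** He can evaluate, or estimate from samples, the gradients of $f_\mu$ and $f_{M\mu}$, where
$$f_\mu(u)=\int e^{-\|u-v\|^2/2}\,d\mu(v).$$

The function $f_\mu$ is real analytic for every $\mu$. Taking Fourier transforms shows that it has the same symmetries as $\mu$. Its gradient points in the mean shift direction [9] and satisfies
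$$\nabla f_{M\mu}(Mu)=M\nabla f_\mu(u). \tag{1}$$

### 2.2 Spherical Blocks

A *spherical splitting* of a function $f$ is an isometric identification
$$\mathbb R^n=V_0\oplus\bigoplus_\alpha \mathbb F_\alpha^{\,r_\alpha\times s_\alpha},\qquad r_\alpha>s_\alpha,$$
such that the group $\Gamma=\prod_\alpha U(r_\alpha,\mathbb F_\alpha)$ consists of symmetries of $f$. Here $\Gamma$ fixes $V_0$ and multiplies each matrix block on the left. Equivalently, $f$ depends on each block $Z$ only through $Z^*Z$. For example, each multiple eigenvalue of a centered normal distribution gives a real block with one column.

The *hull* $C(x)$ of a tuple $x=(x_1,\dots,x_k)$ is the sum of $V_0$ and one subspace of each block. That subspace consists of the matrices whose columns lie in the $\mathbb F_\alpha$-span of the $ks_\alpha$ columns supplied by $x_1,\dots,x_k$. A generic hull therefore contains every block with $r_\alpha\le ks_\alpha$. The reflection $\sigma_x$ that fixes $C(x)$ and negates its orthogonal complement belongs to $\Gamma$.

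### 2.3 The Structure Theorem

The *closure* $S(x)$ is the smallest linear subspace $S$ that contains $x_1,\dots,x_k$ and satisfies $\nabla f(S)\subseteq S$. The fixed space of a symmetry is preserved by $\nabla f$. Hence every symmetry fixing the $x_i$ fixes $S(x)$ pointwise. In particular, $S(x)\subseteq C(x)$ for every spherical splitting.

**Theorem 1.** *Every real analytic function $f$ on $\mathbb R^n$ has a spherical splitting such that the following hold for every $k\ge3$ and almost every $x=(x_1,\dots,x_k)$.*

*(a) $S(x)=C(x)$. In particular, the reflection through $S(x)$ is a symmetry of $f$.*

*(b) For an orthogonal map $g$ fixing $S(x)$ pointwise, three conditions are equivalent: $g\in\Gamma$; $g$ is a symmetry of $f$; $g$ commutes with the Hessian of $f$ at every point of $S(x)$.*

If $f$ has finitely many symmetries, there are no blocks, so $S(x)=\mathbb R^n$. For cubic forms this gives a purely algebraic statement. A finite-dimensional commutative real algebra with an invariant inner product and finitely many isometric automorphisms is generated by three elements.

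## 3 Mean Shift Attack

### 3.1 Attack Technique

**Algorithm 3.1.1** Mean Shift Attack

**Inputs:** The known pairs; the released records; procedures $G,\tilde G$ that evaluate or estimate $\nabla f_\mu,\nabla f_{M\mu}$; a threshold $\theta\ge0$.

**Outputs:** Estimates $\hat x_i$ of the records.

1. Apply Gram–Schmidt to $x_1,\dots,x_k$ and to $y_1,\dots,y_k$, obtaining matrices $Q$ and $\tilde Q$. $[O(nk^2)]$
2. Draw $c$ uniformly from the unit ball of $\mathbb R^j$, where $j$ is the number of columns of $Q$. Compute $q=(I-QQ')G(Qc)$ and $\tilde q=(I-\tilde Q\tilde Q')\tilde G(\tilde Qc)$. $[O(n^2)$ and two evaluations$]$
3. If $\|q\|>\theta$ and $\|\tilde q\|>\theta$, append $q/\|q\|$ to $Q$, append $\tilde q/\|\tilde q\|$ to $\tilde Q$, and return to step 2.
4. Output $\hat x_i=Q\tilde Q'y_i$. $[O(n^2m)]$

Step 2 is executed at most $n$ times.

### 3.2 Effectiveness

**Theorem 2.** *Let $\mu$ have a density and let $k\ge3$. Let $P$ be the orthogonal projection onto the hull of the known records, for the splitting of $f_\mu$ given by Theorem 1.*

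*(a) With exact gradients and $\theta=0$, the algorithm almost surely outputs $\hat x_i=Px_i$ for all $i$.*

*(b) Let $M$ be uniformly random and independent of the data. Consider any attacker who knows $\mu$, $M\mu$, the known records and the release. His estimate of $x_i$ has error at least $\|x_i-Px_i\|$ with probability at least $1/2$. His mean squared error is at least that of the algorithm.*

*Proof.* (a) By (1), the equality $\tilde Q=MQ$ is maintained, and the span of $Q$ stays inside $S(x)$. The residual $q$ is an analytic function of $c$, so it vanishes either identically or on a null set. Almost surely, then, the algorithm stops only when $\nabla f_\mu$ preserves the span of $Q$. That span is $S(x)$, which equals $C(x)$ by Theorem 1.

(b) Condition on the known records and put $\sigma=\sigma_x$. Replace $M$ by $M\sigma$ and each $x_i$ by $\sigma x_i$. Since $\sigma$ is a symmetry of $\mu$ that fixes the known records, this preserves the joint distribution and everything the attacker sees. The points $x_i$ and $\sigma x_i$ are at distance $2\|x_i-Px_i\|$. Any estimate is at least half this distance from one of them. The average of its two squared errors is at least $\|x_i-Px_i\|^2$. ∎

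The same argument, together with the description of generic hulls, gives a criterion for a complete break.

**Corollary 1.** *Let $\mu$ have a density. Three known records and the two distributions determine the key almost surely if and only if no spherical splitting of $f_\mu$ has a block with $r>3s$. In that case the algorithm finds the key. This holds in particular whenever $\mu$ has finitely many symmetries.*

**Two records are not enough.** Let $\mathbb R^{26}$ be the space of traceless Hermitian $3\times3$ octonion matrices. Let $\mu$ have density proportional to $\exp(\operatorname{tr}z^3-\|z\|^4)$. Its symmetry group is $F_4$, whose involutions negate subspaces of dimension 12 or 16.

Negating one row of a spherical block is such an involution. So no block has three or more rows, and the hull of a generic pair is all of $\mathbb R^{26}$ for every splitting. Yet a generic pair is fixed by a copy of $SU(3)$ that moves an 18-dimensional subspace. (Diagonalize the first matrix; the remaining $\mathrm{Spin}(8)$ acts on the three off-diagonal entries of the second.) Thus Theorem 1 fails for $k=2$. For this distribution three records reveal the key, and no attacker can find it from two.

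### 3.3 Finite Samples

Suppose the attacker has $p$ independent samples from $\mu$. He takes $G$ and $\tilde G$ to be the gradients for the empirical distributions of this sample and of $y_{k+1},\dots,y_m$. The running time is $O(n^2(m+p)+n^3)$.

Fix the known records and the random vectors $c$, outside the null set of Theorem 2(a). Let $\beta_1,\beta_2,\dots$ be the nonzero values of $\|q\|$ in the exact run. Put
$$\kappa=\prod_j\frac7{\beta_j},\qquad \epsilon=\frac{1+\sqrt{2\ln(2n/\delta)}}{\sqrt{\min(p,m-k)}}.$$

**Theorem 3.** *In the setting of Theorem 2, suppose $\kappa^2\epsilon\le1$ and take $\theta=\sqrt\epsilon$. With probability at least $1-\delta$, all records satisfy $\|\hat x_i-Px_i\|\le\kappa\epsilon\|x_i\|$.*

*Proof.* The map $z\mapsto ze^{-\|z\|^2/2}$ is bounded by 1 and is 1-Lipschitz. Hence so are all the gradients, and $\beta_j\le1$. An empirical gradient based on $\nu$ points has expected error at most $\nu^{-1/2}$ at a fixed argument. By McDiarmid's inequality, with probability at least $1-\delta$ the error is at most $\epsilon$ at each of the at most $2n$ arguments used in the exact run.

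Let $e$ bound the operator norm errors of $Q$ and $\tilde Q$, and put $b=3e+\epsilon$. Initially $e=0$. In step 2 the gradients are off by at most $e+\epsilon$ and the projections by at most $2e$. So the residuals are off by at most $b$.

The new columns are then off by at most $2b/\beta_j$, and $b$ grows by a factor of at most $7/\beta_j$. Therefore $b\le\kappa\epsilon\le\theta\le\beta_j/7$ throughout, and both runs stop at the same step. Finally, $Q\tilde Q'$ is off by at most $2e\le\kappa\epsilon$. ∎

The constant $\kappa$ is at least exponential in the number of steps, and it depends on $\mu$.

### 3.4 Polynomial Information

The algorithm works for any analytic $f$ and its image $\tilde f=f\circ M'$. In this subsection we count exact real operations, and allow square roots and one polar decomposition.

Without known pairs, finding an orthogonal map between two polynomials is as hard as graph isomorphism. To see this, take $\sum_i z_i^3+z'Az$ with $A$ an adjacency matrix. Only permutations preserve the cubic part.

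**Corollary 2.** *Given polynomials $f$ and $\tilde f=f\circ M'$ of degree $d$ and three generic pairs $(x_i,Mx_i)$, one can almost surely find an orthogonal $\hat M$ with $\tilde f=f\circ\hat M'$. The number of operations is polynomial in $\binom{n+d}{d}$.*

*Proof.* The algorithm yields $S=S(x)$ and the restriction of $M$ to $S$. The Hessians of $f$ at $n^2$ random points $z\in S$ almost surely span all its Hessians on $S$. Consider the matrices $A$ that agree with $M$ on $S$, map $S^\perp$ into $(MS)^\perp$, and satisfy $A\nabla^2f(z)=\nabla^2\tilde f(Mz)A$ at these points.

These conditions are linear and are satisfied by $M$, so a random solution is invertible. Its orthogonal polar factor is $Mg$, where $g$ fixes $S$ and commutes with the Hessians. By Theorem 1(b), $g$ is a symmetry of $f$. ∎

When the records obey polynomial constraints, a polynomial number of samples gives exact information. Such data have no density, so the known pairs must come from elsewhere, for instance from queries to an outsourced database.

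**Corollary 3.** *Let $\mathcal I$ be the space of polynomials of degree at most $d$ that vanish $\mu$-almost surely, and put $\Delta=\binom{n+d}{d}$. Suppose that only finitely many orthogonal maps preserve $\mathcal I$. Suppose also that every other polynomial of degree at most $d$ is nonzero with probability at least $\zeta$. Then six generic pairs and $O((\Delta+\ln(1/\delta))/\zeta)$ samples from each of $\mu$ and $M\mu$ give $M$ exactly, with probability $1-\delta$ and polynomially many operations.*

*Proof.* Until the polynomials vanishing on the sample are exactly $\mathcal I$, each new point lowers their dimension with probability at least $\zeta$. So the samples determine $\mathcal I$ and its image under $M$.

Let $(p_j)$ be a basis of $\mathcal I$ that is orthonormal for the standard Gaussian measure. On $\mathbb R^n\oplus\mathbb R^n$ put
$$f(u,v)=\sum_jp_j(u)p_j(v)+\|u\|^{4d}+\langle u,v\rangle^{2d+1}.$$
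The three summands have no degree in common, so a symmetry preserves each of them. It therefore has the form $g\oplus g$ with $g$ preserving $\mathcal I$, and there are finitely many such maps. The six pairs form three pairs for the key $M\oplus M$. By Theorem 1, the algorithm recovers this key. ∎

## 4 Proof of the Structure Theorem

As three vectors move, their closure moves with them. Parallel transport around loops produces symmetries of $f$ restricted to one closure. We show that these symmetries come from spherical blocks, and then extend the blocks to all of $\mathbb R^n$.

In this section $x$ and $y$ denote triples of vectors, and $H(z)$ is the Hessian of $f$ at $z$.

### 4.1 Moving the Closure

A *term* is a map $(\mathbb R^n)^3\to\mathbb R^n$ built from the three coordinate projections by taking linear combinations and applying $\nabla f$. Terms are analytic, and $S(y)$ is the set of their values at $y$. Let $U$ be the set on which $\dim S(y)$ is largest. Then $U$ is open with null complement, and the orthogonal projection $P(y)$ onto $S(y)$ is analytic on $U$.

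Fix $x\in U$, and put $S=S(x)$ and $N=S^\perp$. The set $U\cap S^3$ is open and dense in $S^3$, and each of its triples has closure $S$. The Hessians $H(z)$ with $z\in S$ preserve $S$ and $N$. Let $\mathcal M$ be the unital algebra they generate.

For $y\in U\cap S^3$, let $\mathcal D$ be the space of maps $D:S\to N$ obtained by restricting the directional derivatives $dP_y(u)$ to $S$. Differentiating $P(y)y_i=y_i$ shows that $Dy_i$ is the $N$-component of $u_i$. By the chain rule, the partial derivatives $\partial_i\Phi(y)$ of a term $\Phi$ belong to $\mathcal M$. Differentiating $P\Phi=\Phi$ therefore gives
$$D\Phi(y)=\sum_i\partial_i\Phi(y)\,Dy_i. \tag{2}$$
So evaluation at $y$ is a bijection from $\mathcal D$ to $N^3$. We write $[w_1,w_2,w_3]$ for the map with $Dy_i=w_i$. We need three more facts.

- The space $\mathcal D$ does not depend on $y\in U\cap S^3$. Indeed, $y=\Psi(x)$ for a triple of terms $\Psi$, and $P\circ\Psi=P$ near $x$. The chain rule gives one inclusion, and the dimensions agree.
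- Split $N$ orthogonally into irreducible $\mathcal M$-modules $W$. By (2), $\mathcal D$ is the direct sum of its subspaces $\mathcal D(W)$ of maps into $W$. Evaluation identifies $\mathcal D(W)$ with $W^3$.
- If $Dy_i=0$, then $DH(y_i)=H(y_i)D$ on $S$. Indeed, we may take $u_i=0$, and then $P(y+tu)$ commutes with $H(y_i)$ for all small $t$.

Choose a product of open balls $B=B_1\times B_2\times B_3\subseteq U$ around $x$. Along a path $y(t)$ in $B$, *parallel transport* moves a vector $z(t)\in S(y(t))$ so that $\dot z\perp S(y(t))$. It is a linear isometry $\tau$ between closures. It preserves $f$, because $\nabla f(z)\in S(y(t))$.

The transports around loops at $x$ form the *holonomy group*. The curvature operators at $x$ are
$$R(D,E)=D'E-E'D,\qquad D,E\in\mathcal D.$$
Since $B$ is simply connected, the Ambrose–Singer theorem [19] says that the holonomy group is a connected Lie group. Its Lie algebra is spanned by the curvature operators at all points of $B$, transported to $x$. In particular, $R(D,E)$ lies in the Lie algebra $\mathfrak k$ of the symmetry group of $f|_S$.

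### 4.2 Stabilizers of Pairs

The *index* of a real module of a compact simple Lie algebra is the ratio $\operatorname{tr}(\xi^2)/\operatorname{tr}((\operatorname{ad}\xi)^2)$. It is additive over direct sums. Andreev, Vinberg and Elashvili [20] listed the complex irreducible modules of index at most 1. Doubling the index of those not of real type gives the following complete list of nontrivial real irreducible modules of index at most $1/2$.

| Algebra | Module | Index |
|---|---|---|
| $\mathfrak{so}(\rho)$, $\rho\ge5$ | $\mathbb R^\rho$ | $1/(\rho-2)$ |
| $\mathfrak{su}(\rho)$, $\rho\ge2$ | $\mathbb C^\rho$ | $1/\rho$ |
| $\mathfrak{sp}(\rho)$, $\rho\ge2$ | $\mathbb H^\rho$ | $1/(\rho+1)$ |
| $\mathfrak{so}(7),\ \mathfrak{so}(8),\ \mathfrak{so}(9),\ \mathfrak{so}(10)$ | (half-)spin $\mathbb R^8,\ \mathbb R^8_\pm,\ \mathbb R^{16},\ \mathbb C^{16}$ | $1/5,\ 1/6,\ 2/7,\ 1/2$ |
| $\mathfrak g_2,\ \mathfrak{sp}(3),\ \mathfrak f_4,\ \mathfrak e_6$ | $\mathbb R^7,\ \mathbb R^{14},\ \mathbb R^{26},\ \mathbb C^{27}$ | $1/4,\ 1/2,\ 1/3,\ 1/2$ |

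Recall that $\mathfrak{so}(5)=\mathfrak{sp}(2)$ and $\mathfrak{so}(6)=\mathfrak{su}(4)$. We also use the standard stabilizers of vectors in these modules [21, 22], which we state where needed.

Call a subspace $L\subseteq S$ *round* if $\dim L\ge3$ and $\mathfrak{so}(L)\subseteq\mathfrak k$. A *Jordan piece* is a $\mathfrak k$-invariant subspace $J$ that is a copy of the traceless Hermitian $3\times3$ matrices over $\mathbb H$ or the octonions. We require that $\mathfrak k$ act on $J$ as the algebra $\operatorname{der}J$ of Jordan derivations.

**Lemma 1.** *There are a spherical splitting $S=S_0\oplus\bigoplus_\alpha\mathbb F_\alpha^{\,\rho_\alpha\times s_\alpha}$ of $f|_S$, with group $\Gamma_S$, and mutually orthogonal Jordan pieces $J\subseteq S_0$ with the following property. The algebra $\mathfrak l=\operatorname{Lie}\Gamma_S\oplus\bigoplus_J\operatorname{der}J$ contains $\mathfrak{so}(L)$ for every round $L$. It also contains the stabilizer in $\mathfrak k$ of every pair in a dense subset of $S^2$.*

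*Proof.* We repeatedly use the fact that an orthogonal map preserving each orbit of a group of symmetries is itself a symmetry.

*Round subspaces.* Distinct maximal round subspaces $L,\tilde L$ are orthogonal. Otherwise choose $e\in\tilde L$ outside $L\cup L^\perp$. The reflection along $e$ is a symmetry, and it carries $L$ to another hyperplane of $L+\mathbb Re$. The rotations of these two hyperplanes generate $\mathfrak{so}(L+\mathbb Re)$, contradicting maximality.

Hence $\mathfrak k$ preserves each maximal round $L$. So $\mathfrak k=\bigoplus_L\mathfrak{so}(L)\oplus\mathfrak k_1$, where $\mathfrak k_1$ vanishes on all of them. We take each such $L$ as a real block with one column.

*Small ideals.* Call a simple ideal $\mathfrak a\subseteq\mathfrak k_1$ *small* if its index on $S$ is at most $1/2$. Let $S_{\mathfrak a}$ be the orthogonal complement of its fixed space. The table leaves the following possibilities for $S_{\mathfrak a}$, up to triality for $\mathfrak{so}(8)$.

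- **(A)** A natural module $\mathbb F^{\rho\times s}$ with $\rho>s\ge2$.
- **(B)** A single natural module, $\mathbb R^7$ for $\mathfrak g_2$, $\mathbb R^8$ for $\mathfrak{so}(7)$, or $\mathbb R^{16}$ for $\mathfrak{so}(9)$. We also include $\mathbb R^6\oplus\mathbb C^4$ for $\mathfrak{so}(6)$, $\mathbb R^7\oplus\mathbb R^8$ for $\mathfrak{so}(7)$, and $\mathbb R^8\oplus\mathbb R^8_+$ or $2\mathbb R^8\oplus\mathbb R^8_+$ for $\mathfrak{so}(8)$.
- **(C)** $2\mathbb R^7$ for $\mathfrak g_2$, or $2\mathbb R^8$ for $\mathfrak{so}(7)$.
- **(D)** $\mathbb R^8\oplus\mathbb R^8_+\oplus\mathbb R^8_-$ for $\mathfrak{so}(8)$, $\mathbb R^9\oplus\mathbb R^{16}$ for $\mathfrak{so}(9)$, $\mathbb C^{16}$ for $\mathfrak{so}(10)$, or $\mathbb C^{27}$ for $\mathfrak e_6$.
- **(E)** $\mathbb R^{14}$ for $\mathfrak{sp}(3)$, or $\mathbb R^{26}$ for $\mathfrak f_4$.

In (B), the stabilizer of the components in the other summands is transitive on the spheres of the last summand. That summand would be round, which is impossible for an ideal of $\mathfrak k_1$. In (C), the group is transitive on orthonormal pairs, so it has the same orbits as $SO(7)$ or $SO(8)$. Then $\mathfrak a$ would be a proper ideal of a simple algebra. So neither case occurs.

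In the remaining cases, the skew operators on $S_{\mathfrak a}$ that commute with $\mathfrak a$ form $\mathfrak u(s,\mathbb F)$ in (A), a space of dimension at most one in (D), and zero in (E). Their dimension is always less than $\dim\mathfrak a$. If distinct small ideals had non-orthogonal subspaces, each would embed in this commuting algebra of the other. Each would then have smaller dimension than the other. So the $S_{\mathfrak a}$ are mutually orthogonal.

The subspaces of type (E) are our Jordan pieces. Those of type (A) are our remaining blocks. They are spherical because $\rho>s$ makes their orbits the same as those of $U(\rho,\mathbb F)$.

*A generic pair.* Let $\xi\in\mathfrak k$ annihilate a generic pair. On a block of type (A) it acts as $Z\mapsto\gamma Z-Z\eta$, with $\gamma$ and $\eta$ skew-Hermitian. The equations $\gamma Z_i=Z_i\eta$ imply that $\eta$ commutes with $Z_1^*Z_1$ and $Z_1^*Z_2$. Since $s\ge2$, these two matrices generically generate $\mathbb F^{s\times s}$ as a real algebra. (The first supplies diagonal idempotents, and the entries of the second supply the rest.) Thus $\eta$ is central, and $\xi$ acts as an element of $\mathfrak u(\rho,\mathbb F)$.

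On a subspace of type (D), $\xi$ acts through $\mathfrak a$, enlarged by $\mathfrak u(1)$ in the two complex cases. The stabilizers of one generic vector are, in order, $\mathfrak{su}(3)$, $\mathfrak g_2$, $\mathfrak u(4)$ and $\mathfrak{so}(8)$. Apart from trivial summands they act as
$$3\mathbb C^3,\qquad 3\mathbb R^7,\qquad 2\mathbb R^6\oplus2\mathbb C^4,\qquad 2(\mathbb R^8\oplus\mathbb R^8_+\oplus\mathbb R^8_-).$$
In each case a second generic vector has zero stabilizer. So $\xi$ vanishes there.

After subtracting an element of $\mathfrak l$, we may assume that $\xi$ lies in the ideal $\mathfrak k_2$ of elements vanishing on all round subspaces and all $S_{\mathfrak a}$. It still annihilates the pair.

By the principal orbit theorem, the stabilizer of a generic point of $S^2$ acts trivially on the normal space to its orbit. The tangent space is a quotient of $\mathfrak k_2$. Taking traces gives
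$$-2\operatorname{tr}_S(\xi^2)\le-\operatorname{tr}((\operatorname{ad}\xi)^2).$$
But $\mathfrak k_2$ has no small ideals. So the left side minus the right side is positive definite on each simple ideal and on the center, and these are mutually orthogonal for this form. Hence $\xi=0$. ∎

### 4.3 Curvature

A curvature operator need not annihilate a generic pair. The next lemma shows that pairs nevertheless control it.

**Lemma 2.** *Let $\mathfrak l$ be any linear space of operators on $S$ with the two containment properties of Lemma 1. Then $R(D,E)\in\mathfrak l$ for all $D,E\in\mathcal D$.*

*Proof.* Maps with orthogonal ranges have $R(D,E)=0$. So we may take $D,E\in\mathcal D(W)$ with $W$ irreducible.

Suppose $\dim W=1$. Then $\mathcal D(W)$ is given by inner products with the vectors of a three-dimensional subspace $L\subseteq S$. The operators $R(D,E)$ span $\mathfrak{so}(L)$, so $L$ is round and we are done.

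Now suppose $\dim W>1$. Let $\lambda$ be a linear functional vanishing on $\mathfrak l$, and put $\omega(D,E)=\lambda(R(D,E))$ on $\mathcal D(W)$. We must show that $\omega=0$.

If $D$ and $E$ annihilate the same two members of a triple $y\in U\cap S^3$, so does $R(D,E)$. Hence $\omega(D,E)=0$, first for a dense set of $y$ and then for all $y$ by continuity. There is therefore an operator $c=c(y)$ on $W$ such that
$$\omega([w_1,w_2,0],[\tilde w_1,\tilde w_2,0])=\langle cw_1,\tilde w_2\rangle-\langle c\tilde w_1,w_2\rangle. \tag{3}$$

Write $H_i=H(y_i)$. Let $b$ be any product of copies of $H_2$ and $H_3$, and put $v=by_1$. By the third fact of Section 4.1, $[w,0,0]$ sends $v$ to $bw$. So the map that sends $y_1$ to $w$ and annihilates $y_2+tv$ and $y_3$ is
$$[w,\,-tbw+O(t^2),\,0].$$
The form $\omega$ vanishes on any two such maps. The coefficient of $t$ in (3) now shows that $b'c$ is symmetric on $W$. Taking $b=I,\ H_2,\ H_3,\ H_2H_3$ in turn, we find that $c$ is symmetric, commutes with $H_2$ and $H_3$, and satisfies
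$$(H_2H_3-H_3H_2)\,c=0. \tag{4}$$

Let $\mathcal R$ be the radical of $\omega$ restricted to $\{D\in\mathcal D(W):Dy_3=0\}$. It depends only on $y_3$, and (3) gives $\ker c=\{Dy_1:D\in\mathcal R\}$. Thus $\ker c$ does not change when $y_2$ varies. It is invariant under $H(y_2)$ for an open set of $y_2\in S$, and hence under all of $\mathcal M$ by analyticity. So $c$ is either zero or invertible.

The Hessians do not all commute on $W$, since they have no common eigenvector there. We may therefore choose $y$ so that no two of $H_1,H_2,H_3$ commute on $W$. Then (4) forces $c=0$. The same argument applies to the other two pairs of positions, so $\omega=0$. ∎

### 4.4 From One Closure to the Whole Space

**Lemma 3.** *Let $a$ be an operator on $S$ that commutes with the holonomy group. There is a unique operator $\bar a$ on $\mathbb R^n$ with $\bar a\tau=\tau a$ for every transport $\tau$ starting at $x$. The assignment $a\mapsto\bar a$ is a unital algebra homomorphism that respects transposes. A vector fixed by the holonomy group is fixed by every such $\tau$.*

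*Proof.* Suppose that $v(y)\in S(y)$ is parallel as $y_2,y_3$ vary and $y_1$ stays fixed. For $i=2,3$ we have
$$d\langle v,y_i\rangle=\langle v,dy_i\rangle.$$
So $\langle v,y_i\rangle$ is a function of $y_i$ alone, and $v$ is its gradient. Thus $v$ depends only on $y_2$, and also only on $y_3$. It is constant. Applying this with each of the three positions held fixed proves the last assertion.

The operator $a_y=\tau a\tau^{-1}$ on $S(y)$ does not depend on the path, and it is smooth in $y$. When $y_1$ is held fixed, $a_yy_1$ is parallel. Therefore $a_yy_1=\varphi(y_1)$ for a smooth function $\varphi$ on $B_1$.

Moving $y_1$ slightly in a direction $z\in S(y)$ changes neither $S(y)$ nor $a_y$. Hence
$$d\varphi_{y_1}(z)=a_yz\qquad\text{for all }z\in S(y).$$
In particular $d\varphi_{y_1}(y_2)=a_yy_2$, which by symmetry depends only on $y_2$. Since $B_2$ spans $\mathbb R^n$, the derivative $d\varphi$ is constant. This derivative is $\bar a$.

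Uniqueness and the homomorphism property hold because the spaces $S(y)$ span $\mathbb R^n$. The claim about transposes follows from $\langle a_yy_1,y_2\rangle=\langle y_1,a_y'y_2\rangle$. ∎

Both $\bar a$ and its transpose preserve each $S(y)$. So $\bar a$ commutes with $P(y)$ on $B$, and $Da=\bar aD$ for $D\in\mathcal D$.

**Lemma 4.** *The holonomy group acts trivially on each Jordan piece $J$.*

*Proof.* The projection $\pi$ onto $J$ commutes with the holonomy group, so it extends to an orthogonal projection $\bar\pi$. Put $N_J=\bar\pi N$. It suffices to prove that $N_J=0$. For then $\bar\pi$ has range $J$, so every transport preserves $J$. A transported vector of $J$ then has velocity both in $J$ and orthogonal to $J$.

Let $\mathcal D_J$ consist of the restrictions to $J$ of the maps in $\mathcal D$. They take values in $N_J$. Evaluation at $(\pi x_1,\pi x_2,\pi x_3)$ maps $\mathcal D_J$ onto $N_J^3$. Call $z\in J$ *free* if evaluation at $z$ maps $\mathcal D_J$ onto $N_J$. The free elements form a nonempty Zariski open set.

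Let $\circ$ be the traceless part of the Jordan product. Since $R(D,E)$ acts on $J$ as a derivation, it is skew and preserves $\operatorname{tr}z^3$. Thus $\langle R(D,E)z,z\circ z\rangle=0$, that is,
$$\langle Ez,D(z\circ z)\rangle=\langle Dz,E(z\circ z)\rangle.$$
If $z$ is free and $Dz=0$, this gives $D(z\circ z)=0$. By density and polarization, the kernel of $D\in\mathcal D_J$ is a subalgebra whenever it contains a free element.

Next, every nonzero $z\in J$ belongs to a generating triple $(z,z_2,z_3)$. Indeed, $z$ has a simple eigenvalue, so $1$ and $z$ generate a primitive idempotent. After an automorphism this idempotent is $\operatorname{diag}(1,0,0)$. Take
$$z_2=\begin{pmatrix}0&1&1\\1&1&0\\1&0&-1\end{pmatrix},$$
and let the off-diagonal entries of $z_3$ generate the quaternions or octonions. The Peirce components of $z_2$ yield all diagonal matrices and all real off-diagonal entries. Those of $z_3$ then yield everything.

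Generation is an open condition, so we may perturb $z_2$ to be free. Evaluation at $(z,z_2,z_3)$ is then injective on $\mathcal D_J$. Since $\dim\mathcal D_J\ge3\dim N_J$, it is bijective. So **every nonzero element of $J$ is free**.

Finally, take linearly independent diagonal elements $u,v\in J$. A derivation sends diagonal matrices to matrices with zero diagonal. Hence $\langle R(D,E)u,v\rangle=0$, that is,
$$\langle Eu,Dv\rangle=\langle Du,Ev\rangle.$$
Since $u$ is free, this means that $Dv=ADu$ for a single symmetric operator $A$ on $N_J$. If $N_J\ne0$, let $t$ be an eigenvalue of $A$. Then $v-tu$ is nonzero and not free, a contradiction. ∎

*Proof of Theorem 1.* Take the splitting of $S$ and the algebra $\mathfrak l$ from Lemma 1. Transports preserve $f$, so Lemma 2 applies at each $y\in B$ with $\tau\mathfrak l\tau^{-1}$ in place of $\mathfrak l$. By Ambrose–Singer, the holonomy algebra lies in $\mathfrak l$. By Lemma 4, the holonomy group lies in $\Gamma_S$.

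The holonomy group therefore fixes $S_0$ and commutes with right multiplication on the blocks. By Lemma 3, every transport fixes $S_0$, and the projection onto $S_0$ extends to the projection of $\mathbb R^n$ onto $S_0$. The right multiplications also extend to $\mathbb R^n$, compatibly with transposes.

Consequently $N$ is an orthogonal sum of irreducible modules of the algebras $\mathbb F_\alpha^{s_\alpha\times s_\alpha}$. Each such module is one additional row of a block. We obtain
$$\mathbb R^n=S_0\oplus\bigoplus_\alpha\mathbb F_\alpha^{\,r_\alpha\times s_\alpha},\qquad r_\alpha\ge\rho_\alpha>s_\alpha .$$
Set $V_0=S_0$, and let $\Gamma$ be the corresponding group.

Transports are isometries that fix $S_0$ and commute with right multiplication. So they preserve the $S_0$-component of a vector and each of its Gram matrices $Z^*Z$. On $S$ these data determine $f$. Every point of $B_1$ can be transported to $S$, so they also determine $f$ on $B_1$.

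By analyticity, $f$ is invariant under the identity component of $\Gamma$. That component has the same orbits as $\Gamma$, because $r_\alpha>s_\alpha$. The splitting is thus spherical, and $S(y)\subseteq C(y)$ for all $y$.

(a) For $y\in B$, the space $S(y)$ contains $S_0$ and the $y_i$ and is invariant under right multiplication. So it equals $C(y)$. The dimension of $C(y)$ is maximal on a dense set, which meets $B$. Hence $S(y)$ and $C(y)$ have the same maximal dimension, and they are equal throughout $U$.

The hull of $k>3$ vectors is the sum of the hulls of their triples. So (a) holds whenever all these triples lie in $U$.

(b) Elements of $\Gamma$ are symmetries, and a symmetry commutes with the Hessians at its fixed points. For the remaining implication it suffices to treat a triple $x\in U$. Suppose that $g$ fixes $S=S(x)$ and commutes with $\mathcal M$.

A right multiplication $a$ commutes with $P(y)$ on $U$, and therefore with every $D\in\mathcal D$. Choose a term $\Phi$ with $\Phi(x)=ax_1$. Applying (2) to $D=[w,0,0]$ gives
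$$aw=D(ax_1)=\partial_1\Phi(x)\,w\qquad\text{for all }w\in N.$$
So $a$ agrees on $N$ with an element of $\mathcal M$, and $g$ commutes with $a$. An orthogonal map that fixes $V_0$ and commutes with all right multiplications belongs to $\Gamma$. ∎

## 5 Related Work

**Known inputs:** Giannella, Liu and Kargupta [2] completed the first attack of [1], and showed how to link known records to their images. Their attack learns the key only on the span of those records. The attacks in [3, 4, 5] need at least $n$ known records to undo the transformation.

**Known distributions:** The second attack of [1] needs distinct eigenvalues. Attacks by independent component analysis, such as [6], rest on an independence model. Syrota et al. [7] study identifiability and consistency without pairs, under conditions on the distribution. To our knowledge, no earlier attack is proved optimal for every density with a bounded number of known records.

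**Growing a set of pairs:** Enlarging a small seed by means of unpaired data is a familiar heuristic for aligning word embeddings [8]. Using a known pair to obtain linear equations for the key is standard in the cryptanalysis of random polynomial systems [10]. Our contribution is the proof that three generic pairs always suffice to reach the limit set by symmetry.

**Tensor isomorphism:** Orthogonal tensor isomorphism is as hard as graph isomorphism [11]. Recent algorithms treat random tensors [12] or use a form of principal component analysis [13]. Corollary 2 needs three pairs, but places no condition on the polynomial.

**Symmetry and gradients:** That gradients preserve fixed spaces is the principle of symmetric criticality [14]. Theorem 1 is a converse for generic subspaces. Spherical blocks are the spherical matrix distributions of Dawid [15]. Eaton [16] characterized spherical distributions by their regressions on single directions, which is close in spirit to the case where the attack makes no progress at all.

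Mendes and Radeschi [17, 18] study algebras closed under gradient operations, including ones that come from no group. In [18] they use gradients at generic points and groups that are maximal for their orbits. They start from all invariants of a group, and assume either that its identity component is a torus or that there are at least $n$ vectors. The trace inequality in Lemma 1 is from [20].

## 6 Conclusions

For an attacker who knows the distributions exactly and holds at least three generic records, a rotation protects spherical blocks and nothing else. Everything outside those blocks is recovered in at most $n$ mean shift steps.

The result also bears on the remedy proposed in [1], which replaces $M$ by a random $\ell\times n$ matrix $R$ with $\ell$ large. The argument given there averages the covariance over $R$. However, one matrix is used for all records, so the release has covariance $R\Sigma R'$, where $\Sigma$ is the covariance of $\mu$.

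Suppose that $\mu$ has a density and finite second moments, and consider any key $x\mapsto Rx+b$ with $R$ of rank $n$. Let $O\Lambda O'$ be the reduced spectral decomposition of $R\Sigma R'$. After both distributions are centered and whitened, the key becomes $\Lambda^{-1/2}O'R\Sigma^{1/2}$, which is orthogonal. By Corollary 1, three known records and the two distributions reveal $R$ and $b$, unless the whitened distribution has a spherical block with $r>3s$.

Two questions remain open. The first is what happens for projections with $\ell<n$, which our theorem does not cover. The second is which quantitative asymmetry conditions on a density give a polynomial sample bound.

## References

1. Liu, K., Giannella, C., Kargupta, H.: An attacker's view of distance preserving maps for privacy preserving data mining. In: Proc. PKDD (2006)
2. Giannella, C., Liu, K., Kargupta, H.: Breaching Euclidean distance-preserving data perturbation using few known inputs. arXiv:0911.2942
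3. Chen, K., Sun, G., Liu, L.: Towards attack-resilient geometric data perturbation. In: Proc. SIAM SDM (2007)
4. Turgay, E.O., Pedersen, T.B., Saygın, Y., Savaş, E., Levi, A.: Disclosure risks of distance preserving data transformations. In: Proc. SSDBM (2008)
5. Wong, W.K., Cheung, D.W., Kao, B., Mamoulis, N.: Secure kNN computation on encrypted databases. In: Proc. ACM SIGMOD (2009)
6. Guo, S., Wu, X.: Deriving private information from arbitrarily projected data. In: Proc. PAKDD (2007)
7. Syrota, S., Lopez i Serrano, A., Franck, J., Hauberg, S.: Identifiable alignment of unpaired representations. arXiv:2611.11460
8. Artetxe, M., Labaka, G., Agirre, E.: Learning bilingual word embeddings with (almost) no bilingual data. In: Proc. ACL (2017)
9. Fukunaga, K., Hostetler, L.: The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans. Inform. Theory **21** (1975)
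10. Bouillaguet, C., Fouque, P.-A., Véber, A.: Graph-theoretic algorithms for the "isomorphism of polynomials" problem. In: Proc. EUROCRYPT (2013)
11. Chen, Z., Grochow, J.A., Qiao, Y., Tang, G., Zhang, C.: On the complexity of isomorphism problems for tensors, groups, and polynomials III: actions by classical groups. In: Proc. ITCS (2024)
12. Chizewer, J., Everett, S., Mithal, D., Qiao, Y.: Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128
13. Helmer, M., Hong, D., Hong, H.: Certificate for orthogonal equivalence of real polynomials by polynomial-weighted principal component analysis. arXiv:2601.06148
14. Palais, R.S.: The principle of symmetric criticality. Comm. Math. Phys. **69** (1979)
15. Dawid, A.P.: Spherical matrix distributions and a multivariate model. J. Roy. Statist. Soc. B **39** (1977)
16. Eaton, M.L.: A characterization of spherical distributions. J. Multivariate Anal. **20** (1986)
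17. Mendes, R.A.E., Radeschi, M.: Laplacian algebras, manifold submetries and the inverse invariant theory problem. arXiv:1908.05796
18. Mendes, R.A.E., Radeschi, M.: Applications of foliation theory to invariant theory. arXiv:2012.07914
19. Ambrose, W., Singer, I.M.: A theorem on holonomy. Trans. Amer. Math. Soc. **75** (1953)
20. Andreev, E.M., Vinberg, E.B., Elashvili, A.G.: Orbits of greatest dimension in semisimple linear Lie groups. Funct. Anal. Appl. **1** (1967)
21. Hsiang, W.-C., Hsiang, W.-Y.: Differentiable actions of compact connected classical groups II. Ann. of Math. **92** (1970)
22. Harvey, F.R.: Spinors and Calibrations. Academic Press (1990)
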